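\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{assump}{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\spn}{sp}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\fine}{\mathrm{fine}}

\title{Gradient play in general-sum stochastic games: a universal indicator, global convergence, and Nash bargaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
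In general-sum stochastic games (SGs), gradient play converges locally to strict Nash equilibria (NEs), but from a random start it may cycle or settle on a poor equilibrium. We show that both failures can be removed without changing the algorithm or the rewards. We append to the state a public finite-state \textit{indicator} of past play, which affects neither the rewards nor the physical dynamics. The indicator is universal: it is built without knowledge of the rewards or the transition probabilities, and it never observes a reward. Consider a game with positive transition probabilities and generic rewards that satisfies the interiority condition of the pure-strategy folk theorem. If the agents are patient, gradient play reaches one and the same strict NE, in finitely many steps, from all but a $\delta$ fraction of initial policies. As the discount factor tends to one, the payoff of this NE tends to the Nash bargaining solution, which is Pareto optimal. The result extends to sample-based learning. The indicator is very large, but its size grows only as $\log(1/\delta)$, and this dependence is optimal.
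\end{abstract}

\section{Introduction}
Gradient play is the simplest policy-based method in multi-agent reinforcement learning: every agent runs projected gradient ascent on its own total reward. Zhang, Ren and Li \cite{ZRL} showed that its fixed points in a stochastic game are exactly the NEs, and that every strict NE attracts a small neighborhood in finitely many steps. They left two questions open. 1) Can gradient play converge from far away in a game that has no potential function? 2) Can it find an equilibrium of good quality?

One of their experiments suggests where to look. They add to the prisoner's dilemma a one-bit state that indicates whether both agents have just cooperated. The bit has no effect on rewards. Yet it creates a cooperative strict NE, and the fraction of runs that reach this NE depends on how the bit is generated. So the behavior of gradient play depends on the state representation as well as on the game. In this paper we ask whether a single representation, chosen before the game is known, can make gradient play both convergent and efficient.

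\noindent\textbf{Contributions.} We construct such a representation (Theorem \ref{thm:main}). It is a finite automaton that watches states and actions and shows its own state to the agents. It makes no payments and restricts no actions. It depends only on the state and action sets, the discount factor and a failure probability $\delta$. For a broad class of general-sum SGs with any number of patient agents, the extended game has a strict NE whose region of attraction fills a $1-\delta$ fraction of the policy space. The payoff of this NE is close to the Nash bargaining solution, with the minmax values as the disagreement point. The original game need not have a potential function or a pure stationary NE.

The conclusion persists when each agent estimates its gradient from the states and its own actions and rewards (Corollary \ref{coro:sample}). We also show that a weak form of our condition on payoffs is necessary, and that the dependence on $\delta$ cannot be improved (Proposition \ref{prop:limits}). The theorem concerns convergence and equilibrium selection. It does not give a computationally efficient method.

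\noindent\textbf{Comparison to other works on NE learning and selection:}
Global convergence of independent policy gradient is known for Markov potential games \cite{ZRL,Leonardos,Ding} and, with two timescales, for two-player zero-sum games \cite{DFG}. For general SGs, \cite{ZRL,Giannou} give local guarantees. The closest work is \cite{AMPP}, which proves a folk theorem for gradient learning and Q-learning in repeated games. There, convergence to an equilibrium is guaranteed from a neighborhood of that equilibrium, so choosing the initial policy requires knowledge of the game. Our initial policy is uniformly random, and nothing is tailored to the game.

Other approaches to efficiency change the learning rule or the rewards. The rules in \cite{MYP,ZZOSL} make Pareto optimal outcomes stochastically stable as a noise level vanishes. Opponent-aware corrections to the gradient can favor cooperation \cite{LOLA,SRKK}. In \cite{Steer}, a mediator steers learners by paying them. The impossibility theorem for uncoupled dynamics \cite{HM} concerns games with a unique mixed NE and dynamics on the original strategy space, so it does not conflict with our result.

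Our construction borrows from repeated games and implementation theory. Player-specific punishments come from the folk theorems \cite{FM,Dutta}, and supporting long play by small terminal stakes comes from \cite{BK}. Eliciting preferences through a small lottery, and fining the last agent found to have departed from them, is the idea of \cite{AM,GP}. In those mechanisms a planner can impose outcomes and collect fines. An indicator can do neither. Our main new ingredient is a way to create enforcement power from the random initialization itself, and to preserve it while learning erases that randomness.

\section{Problem setting and preliminaries}
A stochastic game has agents $N=\{1,\dots,n\}$ with $n\ge2$, a finite state set $\cS$, and joint actions $\cA=\cA_1\times\dots\times\cA_n$, where $\cA_i=\{0,\dots,|\cA_i|-1\}$ and $|\cA_i|\ge2$. It has transition probabilities $P(s'|s,a)$, rewards $r_i:\cS\times\cA\to[0,1]$, an initial distribution $\rho_0$ and a discount factor $\gamma$. A reward or value written without an agent index is a vector in $\bR^n$.

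\begin{assump}\label{as:pos}
There is $\sigma\in(0,1)$ with $P(s'|s,a)\ge\sigma$ and $\rho_0(s)\ge\sigma$ for all $s,a,s'$.
\end{assump}
This holds in every repeated game, where $|\cS|=1$.

Let $\cD$ be the set of deterministic stationary joint policies $\alpha:\cS\to\cA$, and let $g(\alpha)\in\bR^n$ be the long-run average reward of $\alpha$. Extend $g$ linearly to lotteries $p\in\Delta(\cD)$. The feasible set, the pure minmax values and the individually rational set are
\[
F=\{g(p):p\in\Delta(\cD)\},\qquad m_i=\min_{\alpha_{-i}}\max_{\alpha_i}g_i(\alpha),\qquad F^+=\{v\in F:v\ge m\}.
\]

\begin{assump}\label{as:folk}
The set $F^+$ has nonempty interior in $\bR^n$.
\end{assump}
The \textit{Nash bargaining solution} \cite{Nash} is the unique point
\[
v^*=\argmax_{v\in F^+}\ \prod_{i}(v_i-m_i).
\]
It is Pareto optimal in $F$, and $v_i^*>m_i$ for every $i$.

\begin{defi}[Indicator]
An indicator consists of a finite set $\cZ$, a distribution $\rho_\cZ$ of full support, and a kernel $\Lambda(z'|z,s,a)$. The \textup{extended game} has states $y=(z,s)$, transitions $\Lambda(z'|z,s,a)P(s'|s,a)$, rewards $r_i(s,a)$ and initial distribution $\rho=\rho_\cZ\times\rho_0$.
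\end{defi}

Policies in the extended game are directly parameterized. At $y$, agent $i$ draws its action from $\theta_{i,y}\in\Delta(\cA_i)$, independently of the others. The policy space $\cX$ is the product of these simplices, with volume normalized to one. Write $V^\theta$ and $Q^\theta$ for the discounted value and $Q$-functions. Let $\overline{Q_i^\theta}(y,a_i)$ be the average of $Q_i^\theta(y,a)$ over the other agents' actions, and let $d_\theta(y)=(1-\gamma)\sum_t\gamma^t\Pr^\theta(y_t=y)$. By the gradient formula in \cite{ZRL}, gradient play with stepsize $\eta$ is
\begin{equation}\label{eq:gp}
\theta_{i,y}^{(t+1)}=\mathrm{Proj}_{\Delta(\cA_i)}\Big(\theta_{i,y}^{(t)}+\eta\,\frac{d_{\theta^{(t)}}(y)}{1-\gamma}\,\overline{Q_i^{\theta^{(t)}}}(y,\cdot)\Big).
\end{equation}
A policy is a \textit{strict NE} if every unilateral change of $\theta_i$ strictly lowers $\bE_{y\sim\rho}V_i^\theta(y)$. Since $d_\theta\ge(1-\gamma)\rho>0$, the performance difference lemma \cite{ZRL} shows that a deterministic policy is a strict NE exactly when each of its actions is the unique maximizer of $\overline{Q_i^\theta}(y,\cdot)$.

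\section{Gradient play with a universal indicator}
\subsection{Global convergence to an efficient strict NE}
Below, $C$ denotes constants that depend only on $\cS$, $\cA$ and $\gamma$.

\begin{theorem}\label{thm:main}
Fix $\cS$ and $\cA$. For all $\gamma,\delta\in(0,1)$ there is an indicator $I_{\gamma,\delta}$, depending only on $(\cS,\cA,\gamma,\delta)$ and with at most $C\log(2/\delta)$ states, such that the following holds.

Let $(P,\rho_0,r)$ satisfy Assumptions \ref{as:pos} and \ref{as:folk}, and let each $r_i$ lie outside a Lebesgue-null subset of $[0,1]^{\cS\times\cA}$ that depends only on $P$. For every $\epsilon>0$ there is $\gamma_0<1$ such that, for all $\gamma\in(\gamma_0,1)$ and all $\delta$, the game extended by $I_{\gamma,\delta}$ has a strict NE $\theta^*$ with these properties.
\begin{enumerate}[label=(\roman*)]
\item $\|(1-\gamma)V^{\theta^*}(y)-v^*\|_\infty\le\epsilon$ at every state $y$.
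\item There is a set of initial policies of volume at least $1-\delta$ from which gradient play, with any $\eta\in(0,1]$, satisfies
\[
\theta^{(t)}=\theta^*\qquad\text{for all }t\ge C\log(2/\delta)/\eta .
\]
\end{enumerate}
\end{theorem}
The indicator is defined in Section \ref{sec:construction}. The proof is in Appendices \ref{ap:reg}--\ref{ap:main}.

\begin{rmk}
For almost every $r$ the set $F$ is full-dimensional, because the $|\cA|\ge n+1$ constant policies have payoffs in general position. Assumption \ref{as:folk} then says only that some feasible payoff exceeds $m$ in every coordinate. The proof also works if $v^*$ is replaced by any solution that selects a feasible $v>m$, is continuous in the table $(g(\alpha))_{\alpha\in\cD}$, and commutes with positive affine changes of each agent's utility.
\end{rmk}

\noindent\textbf{Proof Sketch:} The indicator runs through five stages in a cycle. Almost all the time is spent in Stage 1, where it only records the play. In Stage 2 it polls the agents about their preferences, works out what they should have done, and identifies the last offender. Stage 3 carries out a randomly chosen answer from the poll, or a small fine. Past rewards are sunk when the poll takes place, so sincere answers are best.

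The agents must have a reason to comply in Stage 3. Their reason is that compliance gives them more weight in a vote, in Stage 4, between two versions of Stage 5. Stage 5 has so many copies that its policies barely move at first. It sometimes repeats a state, with a probability that depends on the action just played. A repeated state reuses the same random policy, so different repetition rules have different values, even before any learning. The vote is therefore worth something to every agent, although the indicator does not know which version anyone prefers.

Gradient play now learns Stages 4, 3, 2 and 1, in that order. This gives the agents a large stake in the next cycle, which trains Stage 5. The copies are divided into pools with widely separated learning speeds. Only one pool is in transition at a time, so the vote never loses its value.

\subsection{Sample-based learning}
\begin{coro}[Proof in Appendix \ref{ap:rest}]\label{coro:sample}
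In the setting of Theorem \ref{thm:main}, draw $\theta^{(0)}$ uniformly from $\cX$. Suppose that the agents sample episodes started from $\rho$, and that each observes only the states and its own actions and rewards. There are gradient estimators, chosen without knowledge of $(P,\rho_0,r)$, with which \eqref{eq:gp} satisfies $\theta^{(t)}=\theta^*$ for all $t\ge C\log(2/\delta)/\eta$ with probability at least $1-2\delta$.
\end{coro}

\subsection{Limits that apply to every indicator}
\begin{prop}[Proof in Appendix \ref{ap:rest}]\label{prop:limits}
Let Assumption \ref{as:pos} hold.
\begin{enumerate}[label=(\alph*)]
\item If $F^+$ is empty, then for $\gamma$ close to one no extended game has a deterministic NE.
\item If the original game has a strict NE, then playing it regardless of $z$ is a strict NE of every extended game. Its region of attraction has volume at least $c^{|\cZ|}$, where $c>0$ depends only on the game and $\gamma$.
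\end{enumerate}
\end{prop}
Part (b) applies to defection in the prisoner's dilemma. Thus $\delta=0$ is impossible in Theorem \ref{thm:main}, and $\Omega(\log(1/\delta))$ states are needed even if the game is known.

\section{Construction of the indicator}\label{sec:construction}
\subsection{Parameters, questions and tilts}
Let $D=|\cS|(|\cA|-1)$. For a positive integer $k$ put
\[
L=k^3,\quad M=k^{12},\quad J=k^{13},\quad \lambda=J^{-(D+3)},\quad T=\lambda^{-2},\quad H=T^3 .
\]
Take the largest $k$ with $T^7\le1/(1-\gamma)$, and let $R=\lceil1/(1-\gamma)\rceil$. The integers $K_1<\dots<K_R$ are chosen in Appendix \ref{ap:main}.

An action $a_i$ is read as the \textit{vote} $\bar a_i=a_i/(|\cA_i|-1)\in[0,1]$. A \textit{question} is a tuple $(\alpha,\alpha',\alpha'',u)$ of three policies in $\cD$, with $\alpha\notin\{\alpha',\alpha''\}$, and a number $u\in\{0,1/k,\dots,1\}$. We allow $\alpha'=\alpha''$. The \textit{sincere} vote of agent $i$ is $1$ if
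\begin{equation}\label{eq:question}
g_i(\alpha)-u\,g_i(\alpha')-(1-u)\,g_i(\alpha'')
\end{equation}
is positive, and $0$ if it is negative.

Let $a^0=(0,\dots,0)$. A \textit{tilt} is a function $f:\cS\times\cA\to[-1,1]$ such that $\sum_af(s,a)=0$ for all $s$, and $J|\cA|f(s,a)\in\{\pm1,\dots,\pm J\}$ for $a\ne a^0$. The set $\cF$ of tilts has $(2J)^D$ elements and is closed under negation.

\subsection{Plans and verdicts}
A list of votes, one per agent and question, determines a \textit{plan}. Look for a table $\hat g:\cD\to[0,1]^n$ that satisfies Assumption \ref{as:folk}, has $\min\hat g_i=0$ and $\max\hat g_i=1$ for all $i$, and makes all the votes sincere. If there is one, fix it and choose:
\begin{itemize}
\item for each $i$, a policy $\alpha^i$ that attains $\min_{\alpha_{-i}}\max_{\alpha_i}\hat g_i(\alpha)$;
\item a lottery $p^*$ for which $\hat g(p^*)$ is the Nash bargaining solution of $\hat g$;
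\item a largest cube $x+[-\beta,\beta]^n$ in the set $F^+$ of $\hat g$, and lotteries with
\[
\hat g(p^+)=x,\qquad \hat g(p^-)=x-\beta\mathbf 1,\qquad \hat g(p^i)=x-\beta\mathbf 1_i\quad(i\in N),
\]
where $\mathbf 1$ is the all-ones vector and $\mathbf 1_i$ is the $i$th unit vector.
\end{itemize}
If there is no such table, fix these objects arbitrarily. Put
\[
p^\hi=(1-1/k)p^*+p^+/k,\qquad p^\lo=(1-1/k)p^*+p^-/k.
\]
The \textit{high schedule} has period $k^2$. In each period it uses every $\alpha\in\cD$ for one contiguous stretch, whose length is within one of $k^2p^\hi(\alpha)$. The \textit{low schedule} is defined in the same way from $p^\lo$.

A \textit{record} consists of a label, $\hi$ or $\lo$, and $H$ successive triples (state, joint action, coin). We read it against a plan while tracking a \textit{culprit} $\kappa\in N$ and a \textit{mode}. Initially $\kappa=1$ and the mode is normal. The prescribed action follows the schedule named by the label in normal mode, and follows $\alpha^\kappa$ in punishment mode. The clock of the schedule runs in both modes. After each step, apply the first rule that fits, if any.
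\begin{enumerate}
\item If agents other than $\kappa$ deviated, the one with the smallest index becomes the culprit, and the mode becomes punishment.
\item If the mode is normal and $\kappa$ deviated, it becomes punishment.
\item If the mode is punishment and the coin shows $1$, it becomes normal.
\end{enumerate}
The \textit{verdict} is $(\kappa,e)$, where $\kappa$ is the final culprit and $e\le nL$ counts all agents' deviations in the last $L$ steps. It defines the lottery
\begin{equation}\label{eq:fine}
p^\fine(\kappa,e)=\tfrac12p^\kappa+\tfrac12\Big[\big(1-\tfrac{e}{nL}\big)p^++\tfrac{e}{nL}\,p^-\Big].
\end{equation}

\subsection{The five stages}
\noindent\textbf{Stage 1: play.} The stage starts with a label and lasts $H$ steps. The indicator stores the record. Its coins are independent and show $1$ with probability $1/L$.

\smallskip\noindent\textbf{Stage 2: poll.} There is one step for each question, in a fixed order. The indicator stores the votes. At the end it computes the plan and the verdict, and draws a policy as follows. With probability $k^{-5}$ it draws from $p^\fine(\kappa,e)$. Otherwise it picks an agent $i$ and a question $(\alpha,\alpha',\alpha'',u)$ uniformly. It then takes $\alpha$ with probability equal to $i$'s vote on that question, and otherwise takes $\alpha'$ or $\alpha''$ with probabilities $u$ and $1-u$. It forgets everything except the drawn policy.

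\smallskip\noindent\textbf{Stage 3: settlement.} The drawn policy is prescribed for $M$ steps, and then $a^0$ for $M$ steps. The indicator counts the deviations $e_i\le2M$ of each agent.

\smallskip\noindent\textbf{Stage 4: choice.} This stage is one step. Its indicator state consists of $(e_1,\dots,e_n)$ and a uniformly drawn $f\in\cF$. Put $w_i=\frac1n(1-\frac{e_i}{4M})$. The indicator selects the tilt $f$ with probability $\frac12+\sum_iw_i(\bar a_i-\frac12)$, and $-f$ otherwise.

\smallskip\noindent\textbf{Stage 5: drill.} Given the selected tilt $f$, the indicator draws uniformly a \textit{pool} $\ell\le R$, a \textit{copy} index at most $K_\ell$, and a sequence $b\in\cD^{2T}$. Its state consists of these data, a position $q\in\{1,\dots,2T\}$ and a counter $e\le n(q-1)$, starting from $q=1$ and $e=0$. If $q\le T$, the indicator state stays unchanged with probability
\[
\lambda\,(1+f(s,a))/2 .
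\]
In all other cases, the indicator adds to $e$ the number of agents who deviated from $b_q(s)$ in this step, and advances $q$. After position $2T$ it starts Stage 1, with label $\lo$ with probability $e/(2nT)$ and label $\hi$ otherwise.

\smallskip
Two indicator states have the same \textit{type} if they differ at most in the copy index. The number of types depends only on $(\cS,\cA,\gamma)$. The distribution $\rho_\cZ$ picks a type uniformly, and then a state of that type uniformly.

\section{Conclusion and Discussion}
A state representation that knows nothing about the rewards can make selfish gradient play converge to a nearly Pareto optimal strict NE. Several questions remain. The size of our indicator is exponential in a power of $1/(1-\gamma)$, and we do not know whether a small or natural representation, such as a window of recent actions, can do the same. The indicator observes actions perfectly, and noisy observation would need further ideas. Assumption \ref{as:folk} excludes exactly identical rewards. Finally, the proof relies on the factor $d_\theta$ in \eqref{eq:gp}, which slows learning at rare states, so it does not cover natural policy gradient.

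\begin{thebibliography}{99}
\bibitem{ZRL} R. Zhang, Z. Ren, and N. Li, ``Gradient play in stochastic games: stationary points, convergence, and sample complexity,'' arXiv:2106.00198.
\bibitem{Leonardos} S. Leonardos, W. Overman, I. Panageas, and G. Piliouras, ``Global convergence of multi-agent policy gradient in Markov potential games,'' arXiv:2106.01969.
\bibitem{Ding} D. Ding, C.-Y. Wei, K. Zhang, and M. R. Jovanovi\'c, ``Independent policy gradient for large-scale Markov potential games,'' arXiv:2202.04129.
\bibitem{DFG} C. Daskalakis, D. J. Foster, and N. Golowich, ``Independent policy gradient methods for competitive reinforcement learning,'' \textit{NeurIPS}, 2020.
\bibitem{Giannou} A. Giannou, K. Lotidis, P. Mertikopoulos, and E.-V. Vlatakis-Gkaragkounis, ``On the convergence of policy gradient methods to Nash equilibria in general stochastic games,'' arXiv:2210.08857.
\bibitem{AMPP} G. Ashkenazi-Golan, D. Mergoni Cecchelli, E. Plumb, and C. Possnig, ``The bounds of algorithmic collusion: Q-learning, gradient learning, and the folk theorem,'' arXiv:2411.12725.
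\bibitem{MYP} J. R. Marden, H. P. Young, and L. Y. Pao, ``Achieving Pareto optimality through distributed learning,'' \textit{SIAM J. Control Optim.}, 2014.
\bibitem{ZZOSL} R. Zhang, G. Zardini, A. Ozdaglar, J. Shamma, and N. Li, ``Equilibrium selection for multi-agent reinforcement learning: a unified framework,'' arXiv:2406.08844.
\bibitem{LOLA} J. Foerster et al., ``Learning with opponent-learning awareness,'' \textit{AAMAS}, 2018.
\bibitem{SRKK} Y. Shcherbinin, A. Redina, M. Kalpin, and V. Kochetov, ``Equilibrium selection in multi-agent policy gradients via opponent-aware basin entry,'' arXiv:2605.18078.
\bibitem{Steer} B. H. Zhang et al., ``Steering no-regret learners to a desired equilibrium,'' \textit{EC}, 2024.
\bibitem{HM} S. Hart and A. Mas-Colell, ``Uncoupled dynamics do not lead to Nash equilibrium,'' \textit{American Economic Review}, 2003.
\bibitem{FM} D. Fudenberg and E. Maskin, ``The folk theorem in repeated games with discounting or with incomplete information,'' \textit{Econometrica}, 1986.
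\bibitem{Dutta} P. K. Dutta, ``A folk theorem for stochastic games,'' \textit{J. Economic Theory}, 1995.
\bibitem{BK} J.-P. Beno\^it and V. Krishna, ``Finitely repeated games,'' \textit{Econometrica}, 1985.
\bibitem{AM} D. Abreu and H. Matsushima, ``Virtual implementation in iteratively undominated strategies: complete information,'' \textit{Econometrica}, 1992.
\bibitem{GP} J. Glazer and M. Perry, ``Virtual implementation in backwards induction,'' \textit{Games and Economic Behavior}, 1996.
\bibitem{Nash} J. F. Nash, ``The bargaining problem,'' \textit{Econometrica}, 1950.
\end{thebibliography}

\appendix
\section{Regular rewards and the sincere plan}\label{ap:reg}
\paragraph{Notations:} Fix $(P,\rho_0,r)$ and let $\gamma\to1$, so that $k\to\infty$. The claims in Appendices \ref{ap:reg}--\ref{ap:main} are for sufficiently large $k$. The symbols $O(\cdot)$, $o(\cdot)$ and $c>0$ may depend on the game, but are uniform in $\theta$, $\delta$ and the $K_\ell$. The value of $c$ may change between occurrences. By the choice of $k$,
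\begin{equation}\label{eq:small}
(1-\gamma)H^2\le1/T,\qquad (1-\sigma)^k/(1-\gamma)=o(1).
\end{equation}

Let $\spn(U)=\max_sU(s)-\min_sU(s)$, taken coordinatewise. A stochastic matrix with entries at least $\sigma$ multiplies spans by at most $1-\sigma$. Hence, under any time-dependent Markov policy on $\cS$,
\begin{equation}\label{eq:span}
\spn\Big(\bE\Big[\sum_{j<t}r(s_j,a_j)+U(s_t)\,\Big|\,s_0=\cdot\Big]\Big)\le\frac1\sigma+(1-\sigma)^t\spn(U).
\end{equation}
Each $\alpha\in\cD$ has a bias function $h^\alpha$ for which the advantage
\[
A^\alpha(s,a)=r(s,a)+\sum_{s'}P(s'|s,a)h^\alpha(s')-h^\alpha(s)-g(\alpha)
\]
vanishes at $a=\alpha(s)$. So $t$ steps of $\alpha$ earn $t\,g(\alpha)+O(1)$ in expectation. If $\mu_{\alpha'}$ is the stationary distribution of $\alpha'$, then
\begin{equation}\label{eq:gain}
g(\alpha')-g(\alpha)=\sum_s\mu_{\alpha'}(s)A^\alpha(s,\alpha'(s)).
\end{equation}
Write $g^\circ,h^\circ,A^\circ,\mu$ for the same objects under the uniformly random policy. Then $\sum_aA^\circ(s,a)=0$, and \eqref{eq:gain} also holds with $g^\circ,A^\circ$ in place of $g(\alpha),A^\alpha$.

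Let $\pi\in\Delta(\cA)$ be the product of independent uniform points of the simplices $\Delta(\cA_i)$. Put $\Sigma_0=\bE[\pi\pi^\top]$, $\Sigma_1=\mathrm{Id}/|\cA|$ and $\Sigma_u=(1-u)\Sigma_0+u\Sigma_1$ for $u\in[0,1]$. Define
\[
\phi^u(f)=\sum_s\mu(s)\sum_{a,a'}f(s,a)\,P(s|s,a)\,\Sigma_u(a,a')\,A^\circ(s,a')\ \in\bR^n.
\]

\begin{defi}
The reward $r_i$ is \textup{regular} if, for all large $k$,
\begin{enumerate}[label=\textup{(R\arabic*)}]
\item \eqref{eq:question} has absolute value at least $k^{-3}$ for every question;
\item $|\phi_i^1(f)|\ge k\lambda$ for every $f\in\cF$.
\end{enumerate}
\end{defi}

\begin{lemma}
For each $P$, almost every $r_i$ is regular.
\end{lemma}
\begin{proof}
Both quantities are linear functionals of $r_i$. Consider a question, and assume $u\ge1/2$ by symmetry. At a state with $\alpha'(s)\ne\alpha(s)$, the coefficient of $r_i(s,\alpha'(s))$ in \eqref{eq:question} is at most $-\sigma/2$. There are $O(k)$ questions, so (R1) fails on a set of measure $O(k^{-2})$.

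For (R2), evaluate the functional at $r_i=f$. Then $A_i^\circ=f$, and the value is at least $c\|f\|_2^2$. So the functional has norm at least $c\|f\|_2\ge c/J$. Hence (R2) fails on a set of measure $O(J^D\cdot k\lambda J)=O(kJ^{-2})$. Both bounds are summable in $k$, and the Borel--Cantelli lemma applies.
\end{proof}

From now on every $r_i$ is regular and Assumption \ref{as:folk} holds.

\begin{lemma}\label{lem:tilt}
Uniformly in $i$ and $u\in[0,1]$, the average of $|\phi_i^u(f)|$ over $\cF$ is at least $c$, and the fraction of tilts with $|\phi_i^u(f)|<1/J$ is $O(1/J)$.
\end{lemma}
\begin{proof}
The matrix $\Sigma_0$ is positive definite, because a multilinear function that vanishes almost everywhere on a product of simplices vanishes at its vertices. So every $\Sigma_u$ is positive definite.

Suppose that $\phi_i^u$ vanishes on all $f$ with $\sum_af(s,a)\equiv0$. Then for each $s$, the product $P(s|s,a)\,(\Sigma_uA_i^\circ(s,\cdot))(a)$ does not depend on $a$. So the entries of $\Sigma_uA_i^\circ(s,\cdot)$ all have the same sign. They sum to zero, since each column of $\Sigma_u$ sums to $1/|\cA|$. Hence $A_i^\circ\equiv0$. By \eqref{eq:gain}, $g_i$ is then constant, contrary to Assumption \ref{as:folk}.

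By compactness in $u$, one of the $D$ free coordinates $f(s,a)$, $a\ne a^0$, has a coefficient of magnitude at least $c$ in $\phi_i^u$. This coordinate is uniform on $\{\pm1,\dots,\pm J\}/(J|\cA|)$. Conditioning on the other free coordinates gives both claims.
\end{proof}

\begin{lemma}\label{lem:plan}
The plan obtained from sincere votes has the following properties.
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item $g_i(\alpha^i)=m_i$, and $A_i^{\alpha^i}(s,(a_i,\alpha^i_{-i}(s)))\le-c$ whenever $a_i\ne\alpha_i^i(s)$.
\item $g_i(p^+)\ge g_i(p^-)+c$, and $g_i(p^j)\ge g_i(p^i)+c$ for agents $j\ne i$.
\item The vectors $v^\hi=g(p^\hi)$ and $v^\lo=g(p^\lo)$ tend to $v^*$, and $v_i^\hi-v_i^\lo\ge c/k$. Any $t$ consecutive steps of the high schedule earn $t\,v^\hi+O(k^2+t/k^2)$ in expectation, and likewise for the low schedule.
\end{enumerate}
\end{lemma}
\begin{proof}
Rescale each $g_i$ affinely to have minimum $0$ and maximum $1$, and call the result $\tilde g$. This table makes the votes sincere, so $\hat g$ exists. The questions with $\alpha'=\alpha''$ show that $\hat g_i$ and $g_i$ induce the same strict order on $\cD$. The questions in which $\alpha'$ and $\alpha''$ are the best and worst policies for $i$ show that $\|\hat g-\tilde g\|_\infty\le1/k$.

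The policy $\alpha^i$ depends only on the order. So it attains $m_i$, and $\alpha_i^i$ is the unique best reply to $\alpha^i_{-i}$. Changing this reply at one state and using \eqref{eq:gain} gives (P1).

The set $F^+$ of $\tilde g$ contains a cube. By convexity, the set $F^+$ of $\hat g$ contains the same cube with its radius reduced by $1/k$. Thus $\beta\ge c$, which gives (P2) and the bound on $v^\hi-v^\lo$.

The Nash product has a unique maximizer, which therefore varies continuously with the table and commutes with rescaling. So $g(p^*)\to v^*$. Finally, a full period consists of $O(1)$ stretches and earns $k^2v^\hi+O(1)$. Incomplete periods contribute $O(k^2)$.
\end{proof}

The \textit{target} policy $\theta^*$ is deterministic. In Stage 1 it plays the action prescribed by the sincere plan, given the record so far. In Stage 2 it votes sincerely, whatever the earlier votes were. In Stage 3 it plays the prescribed action. In Stage 4 agent $i$ votes $1$ if $\phi_i^1(f)>0$, and $0$ otherwise. In Stage 5 it plays $b_q(s)$. A set of states is \textit{trained} under $\theta$ if $\theta=\theta^*$ on it.

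\section{The value of a drill}
Fix a pool, a tilt $f$ and an entry state $s$, and let $\tau$ be the duration of the drill. The value of entering is determined by the values at the start of Stage 1 and by the quantities
\[
\bE\sum_{t<\tau}\gamma^tr(s_t,a_t),\qquad \bE\big[\gamma^\tau\mathbf 1\{\text{label}=o,\ s_\tau=s'\}\big]\quad(o\in\{\hi,\lo\},\ s'\in\cS).
\]
The expectations include the draw of $b$ and of the copy. We call these quantities, for all $f$ and $s$, the \textit{signature} of the pool. It depends only on the policy inside the pool.

A pool is \textit{fresh} if every entry of its signature is within $1-\gamma$ of its mean under a uniform $\theta\in\cX$. A policy is \textit{at level} $\ell\in\{0,\dots,R\}$ if pools $1,\dots,\ell$ are trained and pools $\ell+2,\dots,R$ are fresh. Nothing is required of pool $\ell+1$ or of the other stages.

\begin{lemma}\label{lem:drill}
Let $\theta$ be at level $\ell$. The value of entering Stage 5 with tilt $f$ at state $s$ is
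\[
W_5+\tfrac12\lambda T\,\phi^{\ell/R}(f)+O(1),
\]
where the vector $W_5$ depends on $\theta$ but not on $f$ or $s$.
\end{lemma}
\begin{proof}
Consider two experiments, both ending with the Stage 1 values of $\theta$. In experiment $0$, the policy in the pool is drawn uniformly. In experiment $1$, the pool is trained.

In experiment $u\in\{0,1\}$, each position uses joint action distributions $(\pi_s)_{s\in\cS}$ that are independent of one another and of the past. They have uniform mean and second moment $\Sigma_u$. For $u=0$ this holds because a position is never re-entered. For $u=1$ it holds because $b_q$ is uniform on $\cD$.

The final label is independent of the path of states and actions, and its law does not depend on $f$ or $s$. For $u=1$ the label is always $\hi$. For $u=0$, the policy $b_q$ is used only once, on leaving position $q$. So each agent is counted with probability $1-1/|\cA_i|$, independently of the path.

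The last $T$ positions take exactly $T$ steps, with uniformly distributed actions. Given the first $T$ positions, the final state is therefore within $(1-\sigma)^T$ of $\mu$ in total variation. Also $\bE\tau^2=O(T^2)$. By \eqref{eq:small}, the value of the experiment is
\[
\bar V+\bE\sum_{t<\tau}r(s_t,a_t)-(1-\gamma)\bar V\,\bE\tau+o(1),
\]
where $\bar V\in[0,1/(1-\gamma)]^n$ does not depend on $f$ or $s$. By the definition of $A^\circ$ and optional stopping,
\[
\bE\sum_{t<\tau}r(s_t,a_t)=g^\circ\,\bE\tau+\bE\sum_{t<\tau}A^\circ(s_t,a_t)+O(1).
\]

Consider a position $q\le T$ entered at state $x$. Its expected duration is $1+\lambda/2+O(\lambda^2)$, since $f(x,\cdot)$ has mean zero. Its first step has expected advantage zero. So does a second step at a state other than $x$, whose policy is independent of the first. A second step at $x$ reuses $\pi_x$, and contributes
\[
\frac\lambda2\sum_{a,a'}(1+f(x,a))\,P(x|x,a)\,\Sigma_u(a,a')\,A^\circ(x,a').
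\]
Further steps contribute $O(\lambda^2)$. Positions $q>T$ contribute zero.

The entry states of successive positions form a Markov chain whose kernel is within $O(\lambda)$ of that of the uniform policy. So the entry law at position $q$ is $\mu+O(\lambda+(1-\sigma)^q)$. Summing over $q$ and using $\lambda^2T=1$ gives
\[
\bE\tau=T(2+\lambda/2)+O(1),\qquad \bE\sum_{t<\tau}A^\circ(s_t,a_t)=\tfrac12\lambda T\,\phi^u(1+f)+O(1).
\]
Thus experiment $u$ has value $\frac12\lambda T\phi^u(f)+O(1)$ plus a vector independent of $f$ and $s$.

A trained pool has the value of experiment $1$, and a fresh pool is within $O(1)$ of experiment $0$. Pool $\ell+1$ has weight $1/R\le1-\gamma$, so replacing it by experiment $0$ changes the total by $O(1)$. Since $\phi^u$ is affine in $u$, averaging over the pools proves the lemma.
\end{proof}

\section{Incentives in the five stages}
A \textit{layer} is the set of states with a given stage and step number or, in Stage 5, with a given pool and position. At each state, order the agents by index, except that in Stage 1 the current culprit under the sincere plan comes last.

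Call a state $y$ \textit{solvable} under $\theta$ if the following holds for every $i$. When the agents before $i$ play their target actions, the target action of $i$ beats each of its other actions by at least $1/k$ in $Q_i^\theta(y,\cdot)$, whatever the remaining agents play.

Call $\theta$ \textit{adapted} to level $\ell$ if, at every Stage 4 state, each agent with $|\phi_i^{\ell/R}(f)|\ge1/J$ casts the vote $\mathbf 1\{\phi_i^{\ell/R}(f)>0\}$ with probability one.

\begin{lemma}\label{lem:inc}
Let $\theta$ be at level $\ell$, and write $\phi=\phi^{\ell/R}$.
\begin{enumerate}[label=(\alph*)]
\item At a Stage 4 state with $|\phi_i(f)|\ge k\lambda$, the vote $\mathbf 1\{\phi_i(f)>0\}$ beats every other action of $i$ by at least $1$, against every $a_{-i}$.
\item If $\theta$ is adapted to level $\ell$, a state in Stages 1--3 is solvable whenever all later layers of Stages 1--3 are trained.
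\item If Stages 1--3 are trained, a Stage 5 state is solvable whenever all later layers of its pool are trained.
\end{enumerate}
\end{lemma}
\begin{proof}
We treat the stages in the order 4, 3, 2, 1, 5.

\smallskip\noindent\textbf{Stage 4.} By Lemma \ref{lem:drill},
\begin{equation}\label{eq:Q4}
Q^\theta(y,a)=\gamma W_5+\lambda T\,\phi(f)\sum_jw_j(\bar a_j-\tfrac12)+O(1).
\end{equation}
Here $w_i\ge1/(2n)$, and $\lambda T|\phi_i(f)|\ge k$ under the hypothesis of (a). This proves (a).

Suppose that $\theta$ is adapted. Average \eqref{eq:Q4} over the votes and over $f$. By Lemma \ref{lem:tilt}, all votes are determined except on an $O(1/J)$ fraction of tilts. So the value of entering Stage 4 with given counters, at any $s$, is
\begin{equation}\label{eq:V4}
\gamma W_5+\lambda T\Big(\sum_jw_jG^j+O(1/J)\Big),\qquad G^j=\frac1{2|\cF|}\sum_{f\in\cF}\phi(f)\,\mathrm{sign}\,\phi_j(f).
\end{equation}
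The same lemma gives $G_i^i\ge c$.

\smallskip\noindent\textbf{Stage 3.} With the later layers trained, a deviation by $i$ lowers $w_i$ by $1/(4nM)$ and leaves the other weights unchanged. By \eqref{eq:V4}, it costs $i$ at least
\[
c\lambda T/M-O(\lambda T/J)-O(M)\ge1,
\]
because $J=kM$ and $\lambda T=J^{D+3}$.

Now let Stage 3 be trained. Its last $M$ steps bring the state within $(1-\sigma)^M$ of a fixed distribution. By \eqref{eq:small}, the value of entering Stage 3 with the policy $\alpha$ is
\begin{equation}\label{eq:V3}
W_3+M\,g(\alpha)+O(1),
\end{equation}
where $W_3$ does not depend on $\alpha$ or $s$.

\smallskip\noindent\textbf{Stage 2.} Let Stage 3 and the later layers of Stage 2 be trained, so later votes do not depend on the current ones. Suppose that $i$ replaces its sincere vote by another. This vote is used for the draw with probability at least $c/k$. By (R1) and \eqref{eq:V3}, the resulting loss is at least $cMk^{-4}=ck^8$. The change in the plan and the verdict is worth $O(k^{-5}M)=O(k^7)$. All other effects are $O(k)$. So the state is solvable.

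Now let Stage 2 be trained. All votes are then sincere, and the record is forgotten after the draw. So the value of entering Stage 2 depends only on $s$ and the verdict under the sincere plan. By \eqref{eq:span} and \eqref{eq:V3}, it equals $W_2+Y(\kappa,e,s)$, where $W_2$ depends only on $\theta$ and
\[
Y(\kappa,e,s)=k^7g(p^\fine(\kappa,e))+O(1).
\]

\smallskip\noindent\textbf{Stage 1.} Number the steps $0,\dots,H-1$ and fix the label. Let $U_t^{\mathrm{nor}}(\kappa,e,s)$ and $U_t^{\mathrm{pun}}(\kappa,e,s)$ be the expected undiscounted reward of target play from step $t$, in the indicated mode, plus the terminal payoff $Y$. At a state whose later layers are trained, we may compute differences of $Q$-values from these functions. Indeed, $W_2$ contributes equally to all actions, and discounting the other terms changes them by $O((1-\gamma)H^2)=o(1)$. We need four estimates:
\begin{align}
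&\spn U_t^{\mathrm{nor}}(\kappa,e,\cdot)=O(1),\label{eq:u1}\\
&U_t^{\mathrm{nor}}(\kappa,e,s),\ U_t^{\mathrm{pun}}(\kappa,e,s)=B_t+k^7g(p^\fine(\kappa,e))+O(L),\label{eq:u2}\\
&\big[U_t^{\mathrm{nor}}(\kappa,0,s)-U_t^{\mathrm{pun}}(\kappa,0,s')\big]_\kappa\ge cL&&(t\le H-L),\label{eq:u3}\\
&\spn\big(U_t^{\mathrm{pun}}(\kappa,0,\cdot)-h^{\alpha^\kappa}\big)=O(1/L)&&(t\le H-L).\label{eq:u4}
\end{align}
Here $B_t$ depends only on $t$ and the label.

Estimate \eqref{eq:u1} follows from \eqref{eq:span}. A punishment lasts a time $\tau$ that is geometric with mean $L$, truncated at $H-t$, and independent of the states. Afterwards the schedule resumes. Together with \eqref{eq:u1}, this gives \eqref{eq:u2}.

For \eqref{eq:u3}, condition on $\tau$. By (P1), the culprit earns $\tau m_\kappa+O(1)$ during the punishment. By (P3) and $v^*_\kappa>m_\kappa$, the schedule would have earned it at least $\tau(m_\kappa+c)-O(k^2)$. The continuations differ by $O(1)$. Since $\bE\tau\ge L/2$ and $L=k^3$, \eqref{eq:u3} follows.

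For \eqref{eq:u4}, let $E_t=U_t^{\mathrm{pun}}(\kappa,0,\cdot)-h^{\alpha^\kappa}$, and let $P_\kappa$ be the transition matrix of $\alpha^\kappa$. Then
\[
E_t=g(\alpha^\kappa)+P_\kappa\Big[(1-\tfrac1L)E_{t+1}+\tfrac1L\big(U_{t+1}^{\mathrm{nor}}(\kappa,0,\cdot)-h^{\alpha^\kappa}\big)\Big].
\]
So $\spn E_t\le(1-\sigma)\spn E_{t+1}+O(1/L)$, with $\spn E_H=O(1)$. Iterating gives \eqref{eq:u4}.

We now check solvability. Let $i\ne\kappa$, and let the agents before $i$ comply. If $i$ deviates, it becomes the culprit. If it complies, some other agent is the culprit, and $e$ is no larger. By \eqref{eq:fine}, (P2) and \eqref{eq:u2}, deviating costs at least $ck^7-O(L)$.

Next consider $\kappa$, with all other agents complying. There are three cases.
\begin{itemize}
\item In the last $L$ steps, a deviation raises $e$ by one. It costs at least $ck^7/L-O(L)=ck^4-O(k^3)$.
\item Earlier, in normal mode, a deviation starts a punishment. By \eqref{eq:u3}, it costs at least $cL-O(1)$.
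\item Earlier, in punishment mode, the action of $\kappa$ affects neither the culprit, the mode nor $e$. By \eqref{eq:u1} and \eqref{eq:u4}, its $Q$-value is $A_\kappa^{\alpha^\kappa}(s,a)+o(1)$ plus a term independent of its action. By (P1), a deviation costs at least $c-o(1)\ge1/k$.
\end{itemize}
This completes the proof of (b).

Now let Stages 1--3 be trained. By (P3) and \eqref{eq:u1}, the value of entering Stage 1 with label $o$, at any $s$, is $V^o+O(1)$, where
\begin{equation}\label{eq:V1}
V^o=\gamma^HW_2+Hv^o+O(H/k^2).
\end{equation}
In particular, $V_i^\hi-V_i^\lo\ge cH/k$.

\smallskip\noindent\textbf{Stage 5.} Let $\nu(a)$ be the number of agents whose action in $a$ deviates from $b_q(s)$. The indicator leaves the position at once with probability at least $1-\lambda$. Otherwise it eventually adds a number between $0$ and $n$ to the counter, whatever the policy at this position is. The later, trained positions add nothing. The expected remaining duration is $O(T)$, so rewards and discounting contribute $O(T)$. Therefore
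\[
Q_i^\theta(y,a)=V_i^\hi-\frac{V_i^\hi-V_i^\lo}{2nT}\big(e+\nu(a)+O(\lambda)\big)+O(T).
\]
A deviation by $i$ costs at least $cT^2/k-O(T)\ge1$. This proves (c).
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{ap:main}
We first remove a hypothesis from the auxiliary projection lemma of \cite{ZRL}, which requires the favored coordinate to be the largest already.

\begin{lemma}\label{lem:proj}
Let $x$ lie in a probability simplex. Suppose that $\xi_{j^*}\ge\xi_j+\Delta$ for all $j\ne j^*$, where $\Delta>0$. Then $x'=\mathrm{Proj}(x+\xi)$ satisfies $x'_{j^*}\ge\min\{1,x_{j^*}+\Delta/2\}$.
\end{lemma}
\begin{proof}
There is a scalar $\omega$ with $x'_j=\max\{x_j+\xi_j-\omega,0\}$ for all $j$. Suppose the claim fails. Then $\xi_{j^*}-\omega<\Delta/2$, so $\xi_j-\omega<-\Delta/2$ for $j\ne j^*$. None of these other coordinates increases. Since $x'_{j^*}<1$, one of them remains positive, and it has fallen by more than $\Delta/2$. Hence $x'_{j^*}>x_{j^*}+\Delta/2$, a contradiction.
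\end{proof}

The constants $C_1,\dots,C_5$ below depend only on $(\cS,\cA,\gamma)$.

\smallskip\noindent\textbf{Step 1: learning speeds.} Put $K(y)=K_\ell$ if $y$ is in pool $\ell$, and $K(y)=1$ outside Stage 5. For large $k$ we have $\rho_0\ge1/k$, and so
\begin{equation}\label{eq:lower}
\frac{d_\theta(y)}{1-\gamma}\ge\rho(y)\ge\frac1{C_1K(y)}.
\end{equation}
Suppose that an action of an agent at $y$ keeps a margin of $1/k$ in $\overline{Q_i^\theta}$. By Lemma \ref{lem:proj}, it reaches probability one within $\lceil2kC_1K(y)/\eta\rceil$ updates, and stays there as long as the margin persists. Applying this to the agents in order, a layer that remains solvable becomes trained within $n$ times as many updates, and stays trained.

In the other direction, the initial draw and each entry into Stage 5 select a given copy of pool $\ell$ with probability at most $1/K_\ell$. So $\Pr^\theta(y_t=y)\le(t+1)/K_\ell$ for $y$ in that pool, and every gradient entry there is at most $(1-\gamma)^{-3}/K_\ell$. Projection is nonexpansive. Also, each entry of a signature is a discounted value with rewards in $[0,1]$, so it is Lipschitz in $\|\theta\|_\infty$ with constant $\sum_i|\cA_i|/(1-\gamma)^2$. Hence, in $t$ updates,
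\begin{equation}\label{eq:drift}
\text{each entry of the signature of pool $\ell$ moves by at most }C_2\eta t/K_\ell .
\end{equation}

\smallskip\noindent\textbf{Step 2: pool sizes.} Let $K_\ell=K_0\Gamma^\ell$, with integers $K_0\ge1$ and $\Gamma\ge2$. Define
\[
t'=\lceil2kC_1/\eta\rceil,\qquad t_0=t'+\lceil C_3/\eta\rceil,\qquad t_\ell=t_{\ell-1}+\lceil C_3K_\ell/\eta\rceil .
\]
Here $C_3\ge2kC_1$ is large enough that the bounds of Step 1, summed over all layers of Stages 1--3, total at most $t_0-t'$, and summed over all layers of pool $\ell$, total at most $t_\ell-t_{\ell-1}$. Since $\eta\le1$ and $\Gamma\ge2$, we have $\eta t_\ell\le C_4K_\ell$. Choose $\Gamma\ge2C_2C_4/(1-\gamma)$.

Under a uniform $\theta^{(0)}$, each entry of the signature of pool $\ell$ is an average of $K_\ell$ independent, identically distributed variables in $[0,1/(1-\gamma)]$. Take $K_0=\lceil C_5\log(2/\delta)\rceil$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all entries of all pools start within $(1-\gamma)/2$ of their means. This event does not depend on $\eta$, and we assume it from now on.

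By \eqref{eq:drift}, pool $\ell+1$ is fresh at all times $t\le t_\ell$. The choices of $\Gamma$ and $K_0$ do not involve the game, and $|\cZ|\le C\log(2/\delta)$.

\smallskip\noindent\textbf{Step 3: convergence.} Let $\ell(t)$ be the largest $\ell\in\{1,\dots,R\}$ with $t_\ell\le t$, or $0$ if there is none. We prove the following by induction on $t$.
\begin{enumerate}[label=(\Alph*)]
\item $\theta^{(t)}$ is at level $\ell(t)$.
\item If $t\ge t'$, then $\theta^{(t)}$ is adapted to level $\ell(t)$.
\item If $t\ge t_0$, then Stages 1--3 are trained.
\end{enumerate}
Assume that these claims hold at all times before $t$.

For (B), write $\ell=\ell(t)$ and suppose that $|\phi_i^{\ell/R}(f)|\ge1/J$. If $\ell\ge1$, then $\phi_i^{(\ell-1)/R}(f)$ differs from this number by $O(1/R)$. So it has the same sign and magnitude at least $1/(2J)\ge k\lambda$. The last $t'$ updates all took place at level $\ell$ or $\ell-1$. By Lemma \ref{lem:inc}(a), the required vote had a margin throughout these updates. Step 1 gives (B).

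For (C), Lemma \ref{lem:inc}(b) applies at all times in $[t',t)$. So the layers of Stages 1--3 become trained one after another, from the last to the first. All are trained by time $t_0$ and remain so.

For (A), Lemma \ref{lem:inc}(c) applies at all times in $[t_0,t)$. In the same way, each pool $j\le\ell(t)$ is trained by time $t_j$ and remains so. Pools $j\ge\ell(t)+2$ are fresh by Step 2, because $t\le t_{j-1}$. This completes the induction.

From time $t_R$ on, the policy is at level $R$. By (R2) and Lemma \ref{lem:inc}(a), every Stage 4 vote reaches its target within $t'$ more updates. So $\theta^{(t)}=\theta^*$ for all $t\ge t_R+t'$, which proves (ii). Lemma \ref{lem:inc}, applied to $\theta^*$, shows that every target action is the unique best reply at its state. Hence $\theta^*$ is a strict NE.

\smallskip\noindent\textbf{Step 4: payoffs.} Under $\theta^*$, a cycle that starts with label $\hi$ is followed by another such cycle. Its duration $\tau$ has $\bE\tau=H+O(T)$ and $\bE\tau^2=O(H^2)$. By (P3) and \eqref{eq:small},
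\[
V^\hi=Hv^\hi+O(H/k^2)+\bE[\gamma^\tau]\,V^\hi,\qquad 1-\bE[\gamma^\tau]=(1-\gamma)(H+O(T)).
\]
So $(1-\gamma)V^\hi=v^\hi+O(k^{-2})\to v^*$. From any state, a cycle with label $\hi$ starts within $O(H)$ expected steps, and $(1-\gamma)H\to0$. This proves (i). \qed

\section{Proofs of Corollary \ref{coro:sample} and Proposition \ref{prop:limits}}\label{ap:rest}
\begin{proof}[Proof of Corollary \ref{coro:sample}]
Appendix \ref{ap:main} uses the update rule only through Step 1. Suppose that every gradient entry has an error of at most $\zeta=1/(4kC_1K_R)$. By \eqref{eq:lower}, the gradient margins are at worst halved, and the bound on the gradient entries in a pool is at worst doubled. We may choose the constants in Appendix \ref{ap:main} to allow for these factors. It therefore suffices to keep all errors below $\zeta$.

Let each agent sample with a policy $\pi_i$ that mixes $\theta_i^{(t)}$ with a small fixed weight of the uniform policy. The gradient field is Lipschitz with constant $2\sum_i|\cA_i|/(1-\gamma)^3$ \cite{ZRL}. So this weight can be chosen, independently of the game, to change the gradient by at most $\zeta/2$.

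For each episode, draw common independent times $\tau,\tau'$, each equal to $j\ge0$ with probability $(1-\gamma)\gamma^j$. Then
\[
\frac{\mathbf 1\{y_\tau=y,\ a_{i,\tau}=a_i\}}{(1-\gamma)\,\pi_i(a_i|y)}\sum_{j=\tau}^{\tau+\tau'}r_i(s_j,a_j)
\]
is an unbiased estimate of the $(y,a_i)$ gradient entry at $\pi$. Its variance has a bound that does not depend on the game. At update $t$, average over a number of episodes equal to a sufficiently large multiple of $(t+1)^2$. By Chebyshev's inequality and a union bound over updates and entries, all sampling errors are at most $\zeta/2$ with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limits}]
(a) Let $U$ solve
\[
U(s)=\min_{a_{-i}}\max_{a_i}\Big[r_i(s,a)+\gamma\sum_{s'}P(s'|s,a)U(s')\Big].
\]
In any extended game, agent $i$ secures $U(s)$ against any deterministic policy of the others by replying greedily with respect to $U$. Moreover, $U$ is the best-reply value against the minimizing stationary policy $\alpha_{-i}$. So $(1-\gamma)U\ge m_i-O(1-\gamma)$. Thus a deterministic NE has normalized payoff at least $m-O(1-\gamma)$.

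Every discounted payoff vector is a convex combination of those of the policies in $\cD$. After normalization it is therefore within $O(1-\gamma)$ of $F$. Both bounds are uniform over indicators. If $F^+$ is empty, the compact set $F$ has positive distance from $\{v:v\ge m\}$, a contradiction for $\gamma$ close to one.

(b) The policy that ignores $z$ has the same $Q$-function as the original strict NE. So it is strict, with a margin $\Delta>0$ that does not depend on the indicator. Suppose that every agent plays its equilibrium action with probability at least $1-\varepsilon$ at every state. Then the averaged $Q$-functions are within $4n\varepsilon/(1-\gamma)^2$ of their equilibrium values. For small $\varepsilon$, the margin is therefore at least $\Delta/2$. By Lemma \ref{lem:proj}, gradient play stays in this set and reaches the equilibrium. The set has volume $\varepsilon^{|\cZ||\cS|\sum_i(|\cA_i|-1)}$.
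\end{proof}

\end{document}
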